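# THE RANK EXPONENT 2/3 FOR APPROXIMATING INDEFINITE QUADRATIC PROGRAMS IS OPTIMAL UNLESS CLIQUE HAS A RANDOMIZED FIXED-PARAMETER ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the maximization of a quadratic function with a Hessian of rank $r$ over a polytope given by $m$ inequalities. This is the mean-variance program with the covariance matrix replaced by a difference of two covariance matrices. Approximation ratios are measured against the range of the objective. It is shown that, unless Clique has a randomized fixed-parameter algorithm, no polynomial-time algorithm achieves the ratio $r^{2/3-\varepsilon}$, even if a further factor polylogarithmic in the input length is allowed. A randomized polynomial-time algorithm achieves $O(r^{2/3}(\log m)^{1/3})$. Under this hypothesis, $2/3$ is therefore the exact exponent of the rank.

AMS Subject Classifications: 90C20, 90C26, 90C15, 68Q17.

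Key Words: Indefinite Quadratic Programming, Mean-Variance Model, Hardness of Approximation, Parameterized Complexity.

## 1. Introduction.

This paper is about the program

$$P\qquad \text{maximize } f(x)=c^Tx+x^TQx\ \text{ subject to } x\in X=\{x\in R^n: Ax\le b\},$$

where $Q$ is a symmetric matrix of rank $r\ge1$ and $A$ has $m$ rows, sign constraints included. The standing assumptions are:

(1) $X$ is nonempty and bounded; and

(2) the data are rational, of total binary length $L$.

Let $f^*$ and $f_*$ be the maximum and minimum of $f$ on $X$. For $\rho\ge1$, a point $x\in X$ is called *$\rho$-approximate* if

$$f^*-f_*\le\rho\,(f(x)-f_*).\tag{3}$$

This is the customary measure in nonconvex programming [2, 18]. If $f\ge0$ on $X$, then (3) implies $f(x)\ge f^*/\rho$.

Kojima and Kaneko [10] studied linear programs whose cost vector is normal with mean $c$ and covariance matrix $V$. They showed that the mean-variance program, with objective $\alpha c^Tx-\frac12x^TVx$, also solves the P-model and Kataoka's model in their risk-averse ranges. Its tractability comes from the definiteness of $V$, and definiteness is lost when two variances enter with opposite signs. This happens when one optimizes the covariance of two random payoffs, in which case $r$ is at most twice the number of underlying random factors. It also happens when one asks how far two estimates $V$ and $V'$ can disagree about the risk of a feasible decision:

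$$P'\qquad \text{maximize } |x^TVx-x^TV'x|\ \text{ subject to } x\in X .$$

We shall determine, in terms of $r$, how much accuracy is lost with definiteness. The lower bound uses the following hypothesis.

(H) No randomized algorithm decides in time $2^{\kappa^{O(1)}}N^{O(1)}$ whether a graph on $N$ vertices has a clique of size $\kappa$.

Hypothesis (H) follows from the randomized form of FPT $\ne$ W[1] (see [7]). It also follows from the randomized form of the Almost-ETH of [14], by which 3SAT with $M$ clauses cannot be solved in time $2^{O(M^{1-\gamma})}$ for any $\gamma>0$. (Split the clauses into $\kappa$ groups, $\kappa$ a small power of $M$, and take as vertices the satisfying assignments of each group.)

The main result, Theorem 6, says that under (H) no randomized polynomial-time algorithm for $P$ achieves

$$\rho=r^{2/3-\varepsilon}\,2^{(\log L)^{1-\varepsilon}}$$

for any fixed $\varepsilon\in(0,\frac12)$, even if $f\ge0$ on $X$. To show that the exponent cannot be raised, we include a short rounding argument achieving $\rho=O(r^{2/3}(\log m)^{1/3})$. Both bounds hold for the value of $P'$ as well. The lower bound concerns the rank: our instances have many more than $r$ variables, and the best exponent of $n$ is not determined here.

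Earlier algorithms for $P$, due to Vavasis [19] and Ye [20], give $\rho=O(n^2)$. Every fixed $\rho>1$ is attainable if $Q$ has a bounded number of positive eigenvalues (Vavasis [18]; see Del Pia [6] for the Turing model). Nemirovski, Roos and Terlaky [15] approximate $f^*$ within $O(\log m)$ when $c=0$ and $X=-X$. Brieden et al. [5] found the optimal ratio for maximizing the Euclidean norm over a body given by an oracle, but their lower bound does not apply to explicit inequalities.

On the negative side, Bellare and Rogaway [2] excluded $\rho=2^{(\log n)^\delta}$ for some $\delta>0$, unless NP has quasi-polynomial algorithms. For norm maximization, Brieden [4] excluded constant ratios unless P = NP, and Knauer, König and Werner [9] proved W[1]-hardness with respect to the dimension.

For positive semidefinite $Q$ the exponent $1/2$ is attainable (Section 5), so a hard instance must exploit cancellation. We construct two sums of squares, depending on a large integer $k$. If a given graph has no $\kappa$-clique, they agree to within about $1/k$ on the whole feasible region. If it has one, they differ by $k/2$ at a feasible point. We then compress both to rank about $k^3$ by a random projection, and add linear constraints which keep the projection from spoiling the cancellation.

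Several ingredients are borrowed. The sharing of values of a symmetric form is Blom's key distribution scheme [3]. Encoding vertices over a finite field and testing linear combinations is in the spirit of Lin [12]. We also use the proof of the Johnson list-decoding bound, isolation as in Valiant and Vazirani [17], and the deviation inequality of [11].

Section 2 prepares the algebra. Section 3 constructs the polytope and proves the cancellation. The rank is reduced, and the lower bound proved, in Section 4. The matching algorithm and the application to $P'$ are given in Section 5.

## 2. Some Properties of Symmetric Forms over a Finite Field.

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$. Up to the end of the proof of Theorem 5, all constants implied by $O(\cdot)$ are absolute. Fix integers $\kappa\ge2$, $k$ and $N$ with

$$4\kappa\le k\le N^{1/(31\kappa^4)} .\tag{4}$$

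We shall use the following notation:

- $q$ is a prime with $k^{30\kappa}\le q\le2k^{30\kappa}$, and $F$ is the field with $q$ elements;
- $\mathcal S$ is the space of symmetric $\kappa$ by $\kappa$ matrices over $F$;
- $\mathcal D=\mathcal S^\kappa$, so that $|\mathcal S|\le|\mathcal D|\le q^{\kappa^3}\le N$;
- a *pair* is a two-element subset of $[k]$.

Products are applied to arrays entry by entry. For example, if $D=(D_1,\dots,D_\kappa)\in\mathcal D$ and $t\in F^\kappa$, then $Dt=(D_1t,\dots,D_\kappa t)$. Given $t_1,\dots,t_k\in F^\kappa$, put

$$J(D)=\{j: Dt_j=0\},\qquad Z(D)=\{\text{pairs }\{j,j'\}: t_{j'}^TDt_j=0\}.$$

**Property 1.**

Let $t_1,\dots,t_k$ be independent and uniform in $F^\kappa$. With probability at least $0.99$ the following hold.

(i) For every nonzero $a\in F^\kappa$, fewer than $2\kappa$ indices $j$ satisfy $t_j^Ta=0$.

(ii) For every nonzero $D\in\mathcal D$, we have $|J(D)|<2\kappa$ and

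$$\big|\,(k-1)|J(D)|-|Z(D)|\,\big|\le8\kappa^3 .$$

*Proof:* By the union bound, (i) fails with probability at most $q^\kappa(k/q)^{2\kappa}=(k^2/q)^\kappa$.

For nonzero $S\in\mathcal S$ and $j\ne j'$, the event $t_{j'}^TSt_j=0$ has probability at most $2/q$. These events are independent for disjoint pairs. Hence some nonzero $S$ vanishes on $2\kappa^2$ disjoint pairs with probability at most

$$q^{\kappa^2}(2k^2/q)^{2\kappa^2}=(4k^4/q)^{\kappa^2}.$$

The two bounds add up to less than $0.01$. Assume that neither failure occurs, and let $D\neq0$.

Applying (i) to a nonzero row of some $D_i$ gives $|J(D)|<2\kappa$. Every pair meeting $J(D)$ belongs to $Z(D)$, and there are $(k-1)|J(D)|-\binom{|J(D)|}{2}$ such pairs.

Among the other pairs of $Z(D)$, choose a maximal disjoint family. It covers fewer than $4\kappa^2$ indices, and each of these other pairs contains a covered index $j$. Since $Dt_j\ne0$, part (i) shows that $j$ lies in fewer than $2\kappa$ pairs of $Z(D)$. So there are at most $8\kappa^3$ other pairs, and (ii) follows. □

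From now on $t_1,\dots,t_k$ are fixed and satisfy (i) and (ii).

Let $h$ be the least integer with $|\mathcal S|^h\ge N$; then $|\mathcal S|^h\le N^2$. Fix an injection $v\mapsto S(v)$ of $[N]$ into $\mathcal S^h$. For $\sigma\in[N]^\kappa$, let $S(\sigma)$ be the $\kappa$ by $h$ array of matrices whose $i$-th row is $S(\sigma_i)$.

Let $\mathcal A$ be the set of $\kappa$ by $h$ arrays with entries in $F^\kappa$, and $\mathcal B$ the set of those with entries in $F$. Thus

$$S(\sigma)t_j\in\mathcal A,\qquad t_{j'}^TS(\sigma)t_j=t_j^TS(\sigma)t_{j'}\in\mathcal B,\qquad |\mathcal B|\le|\mathcal A|=q^{\kappa^2h}\le N^4 .$$

A *seed* is a vector $s\in F^h$. If $a$ is an array with $h$ columns, $s\cdot a$ denotes the linear combination of its columns with coefficients $s$. In particular, $s\cdot S(v)\in\mathcal S$ and $s\cdot S(\sigma)\in\mathcal D$. This operation commutes with multiplication by the $t_j$. For a uniform seed,

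$$\Pr_s\{s\cdot a=s\cdot a'\}\le1/q\qquad\text{if } a\ne a' .\tag{5}$$

Finally, let $\mathcal H$ be the real Euclidean space with one coordinate for each $\omega=(j,a)\in[k]\times\mathcal A$, and one for each $(p,\beta)$ with $p$ a pair and $\beta\in\mathcal B$. Let $e_\omega$ be the unit vector of the coordinate $\omega$. For $\omega=(j,a)$, let $g_\omega$ have the value $(k-1)^{-1/2}$ in the coordinates

$$(\{j,j'\},\,t_{j'}^Ta),\qquad j'\ne j,$$

and zero elsewhere. Then

$$\|g_\omega\|=1,\qquad 0\le g_\omega^Tg_{\omega'}\le\frac{2\kappa}{k-1}\quad(\omega\ne\omega').\tag{6}$$

Indeed, vectors with different indices $j$ share at most one coordinate. Distinct vectors with the same $j$ share fewer than $2\kappa$, by Property 1(i).

## 3. Relationships between Cliques and a Difference of Two Sums of Squares.

A *system* consists of sets $E_{ii'}\subset[N]\times[N]$ for $1\le i<i'\le\kappa$. A *solution* is a tuple $\sigma\in[N]^\kappa$ with $(\sigma_i,\sigma_{i'})\in E_{ii'}$ for all $i<i'$. If every $E_{ii'}$ is the adjacency relation of one graph, the solutions are its ordered $\kappa$-cliques.

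With a system we associate a polytope $X_0$. Its variables are a number $\lambda\in[0,1]$ and the following nonnegative measures, each of total mass $\lambda$:

- $u_j$ on $\mathcal A$, for each $j\in[k]$;
- $w_p$ on $\mathcal B$, for each pair $p$;
- $z_s$ on $\mathcal D$, for each seed $s$;
- $y_{ii'}$ on $E_{ii'}$, for each $i<i'$.

They are subject to these linear equations:

(7.1) For all $j\ne j'$, the measure $w_{\{j,j'\}}$ is the image of $u_j$ under $a\mapsto t_{j'}^Ta$.

(7.2) For all $s$ and $j$, the image of $z_s$ under $D\mapsto Dt_j$ equals the image of $u_j$ under $a\mapsto s\cdot a$.

(7.3) For all $s$ and $i<i'$, the image of $z_s$ under $D\mapsto(D_i,D_{i'})$ equals the image of $y_{ii'}$ under $(v,v')\mapsto(s\cdot S(v),\,s\cdot S(v'))$.

The polytope contains the origin, and its description has size $N^{O(1)}$. To each of its points we attach two vectors of $\mathcal H$ and a number:

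$$u=\sum_{j,a}u_j(a)\,e_{(j,a)},\qquad g=\frac{(w_p(\beta))_{p,\beta}}{\sqrt{k-1}},\qquad \pi=\mathbf E_s\sum_Dz_s(D)^2 .$$

By (7.1), $\sum_au_j(a)g_{(j,a)}$ is the restriction of $g$ to the pairs containing $j$. Together with (6), this gives, for $\lambda=1$,

$$g=\tfrac12\sum_\omega u_\omega g_\omega,\qquad |g^Tg_\omega-u_\omega|\le\frac{2\kappa}{k-1}.\tag{8}$$

For any $\sigma\in[N]^\kappa$, let $u^\sigma$ and $g^\sigma$ be the vectors obtained when each $u_j$ is the unit mass at $S(\sigma)t_j$ and each $w_{\{j,j'\}}$ is the unit mass at $t_{j'}^TS(\sigma)t_j$. Then $\|u^\sigma\|^2=k$ and $\|g^\sigma\|^2=k/2$. If $\sigma$ is a solution, let also $z_s$ be the unit mass at $s\cdot S(\sigma)$, and $y_{ii'}$ the unit mass at $(\sigma_i,\sigma_{i'})$. This gives a point $x^\sigma\in X_0$ with $\lambda=\pi=1$.

In the rest of this section we consider an arbitrary point of $X_0$ with $\lambda=1$. We first prove the cancellation.

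**Property 2.**

$$\|u\|^2-\|g\|^2=\frac{k\pi}{2}+O(\kappa^3/k).$$

*Proof:* Choose a uniform seed $s$, and then $D$ and $D'$ independently from $z_s$. Write $J=J(D-D')$ and $Z=Z(D-D')$.

By (7.2), $\Pr\{j\in J\}=\Pr\{s\cdot a=s\cdot a'\}$, where $a$ and $a'$ are drawn from $u_j$ independently of each other and of $s$. By (5), this probability is within $1/q$ of $\sum_au_j(a)^2$. In the same way, (7.1), (7.2) and (5) show that $\Pr\{p\in Z\}$ is within $1/q$ of $\sum_\beta w_p(\beta)^2$. Therefore

$$(k-1)(\|u\|^2-\|g\|^2)=\mathbf E\big[(k-1)|J|-|Z|\big]+O(k^2/q).$$

With probability $\pi$ we have $D=D'$, and the bracket equals $k(k-1)/2$. Otherwise its absolute value is at most $8\kappa^3$, by Property 1(ii). Division by $k-1$ completes the proof. □

Assume now that the system has at most one solution. If it has the solution $\sigma$, put

$$\zeta=\mathbf E_s\,z_s(s\cdot S(\sigma)),\qquad \bar z_s=\max\{z_s(D):D\ne s\cdot S(\sigma)\}.$$

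If it has none, put $\zeta=0$ and $\bar z_s=\max_Dz_s(D)$. In both cases $\zeta^2\le\pi$.

**Property 3.**

If the system has at most one solution, then $\mathbf E_s\,\bar z_s\le k^{-9\kappa}$.

*Proof:* Let $D^s$ attain the maximum defining $\bar z_s$. Put $\theta=q^{-1/3}$ and

$$K_i=\big\{v\in[N]:\Pr_s\{s\cdot S(v)=D^s_i\}\ge\theta\big\}.$$

By (5), the events in this definition belonging to two different $v$ intersect in probability at most $1/q$. If $K_i$ had $\lceil2/\theta\rceil$ or more elements, the union of that many events would have probability at least $2-(3/\theta)^2/(2q)>1$. Thus $|K_i|\le2/\theta$.

Call $s$ *good* if $v\mapsto s\cdot S(v)$ is injective on every $K_i$. By (5), a seed fails to be good with probability at most $\kappa(2/\theta)^2/(2q)=2\kappa\theta$.

Let $s$ be good. For each $i$, at most one $v_i\in K_i$ satisfies $s\cdot S(v_i)=D_i^s$. Either some $v_i$ does not exist, or $(v_1,\dots,v_\kappa)$ is not a solution, because $D^s$ is not the image of a solution. In both cases there are $i<i'$ such that no element of $E_{ii'}\cap(K_i\times K_{i'})$ is mapped to $(D_i^s,D_{i'}^s)$. It follows from (7.3) that

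$$z_s(D^s)\le\sum_{i<i'}\ \sum_{(v,v')\in E_{ii'}\setminus(K_i\times K_{i'})}y_{ii'}(v,v')\,\mathbf 1\{s\cdot S(v)=D_i^s,\ s\cdot S(v')=D^s_{i'}\}.$$

Each indicator on the right has mean less than $\theta$ over all seeds. Hence

$$\mathbf E_s\,\bar z_s\le2\kappa\theta+\tbinom\kappa2\theta\le2\kappa^2k^{-10\kappa}\le k^{-9\kappa}.$$

□

The next property makes it possible to reduce the rank. It says that when $\pi$ is small, $u$ and $g$ become short after a part of small total weight is removed.

**Property 4.**

If the system has at most one solution, there are numbers $\bar u_\omega$ with $\sum_\omega|\bar u_\omega|\le3\kappa$ such that the vectors $\bar u=\sum\bar u_\omega e_\omega$ and $\bar g=\sum\bar u_\omega g_\omega$ satisfy

$$\|u-\bar u\|^2\le2k\pi+2/k,\qquad\|g-\bar g\|^2\le2k\pi+O(\kappa^3/k).$$

*Proof:* Let $H_j$ consist of all $a$ with $u_j(a)\ge k^{-2}$, together with $S(\sigma)t_j$ if there is a solution $\sigma$. Let $u^H$ be the restriction of $u$ to the coordinates $(j,a)$ with $a\in H_j$. The coordinates of $u$ add up to $k$, so $\|u-u^H\|^2\le1/k$.

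For a seed $s$ and $D\in\mathcal D$, let $\nu_s(D)$ be the number of indices $j$ with $Dt_j\in\{s\cdot a:a\in H_j\}$. By (7.2),

$$\sum_\omega u^H_\omega\le\sum_Dz_s(D)\,\nu_s(D).$$

By Property 1(ii), $D$ is determined by any $2\kappa$ of the products $Dt_j$. Since $\sum_j|H_j|\le k(k^2+1)\le k^4$, at most $k^{8\kappa}$ elements $D$ have $\nu_s(D)\ge2\kappa$. Also $\nu_s(D)\le k$ always. Averaging over $s$ and using Property 3, we obtain

$$\sum_\omega u^H_\omega\le2\kappa+k\zeta+k^{8\kappa+1}\,\mathbf E_s\bar z_s\le2\kappa+1+k\zeta .\tag{9}$$

Put $\bar u=u^H-\zeta u^\sigma$, the last term being omitted if there is no solution. By (9), the coordinates of $\bar u$ add up to at most $2\kappa+1$. If there is a solution, (7.2) and (5) give $\zeta\le u_j(S(\sigma)t_j)+1/q$ for each $j$. So in either case $\bar u$ has at most $k$ negative coordinates, none below $-1/q$. Thus

$$\sum_\omega|\bar u_\omega|\le2\kappa+1+2k/q\le3\kappa .$$

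Moreover,

$$\|u-\bar u\|^2\le2k\zeta^2+2\|u-u^H\|^2\le2k\pi+2/k.$$

Finally, Property 2, (8) and (6) give, respectively,

$$\|g\|^2\le\|u\|^2+O(\kappa^3/k),\qquad g^T\bar g=u^T\bar u+O(\kappa^2/k),\qquad\|\bar g\|^2=\|\bar u\|^2+O(\kappa^3/k).$$

Expanding the square yields $\|g-\bar g\|^2\le\|u-\bar u\|^2+O(\kappa^3/k)$. □

## 4. Reduction of the Rank and Its Consequences for the Quadratic Program $P$.

We use the following case of the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin [11]. Let $G$ be a matrix with $\ell$ rows and independent uniform $\pm1$ entries, let $T$ be a bounded set, and let $\gamma$ be a standard normal vector. Then, with an absolute constant $C_0$,

$$\mathbf E\sup_{v\in T}\big|\,\|Gv\|-\sqrt\ell\,\|v\|\,\big|\le C_0\,\mathbf E\sup_{v\in T}|\gamma^Tv| .$$

Let $T\subset\mathcal H$ be the convex hull of the vectors

$$\pm e_\omega,\quad\pm g_\omega,\quad\pm u^\sigma/\sqrt k,\quad\pm g^\sigma/\sqrt k\qquad(\omega\in[k]\times\mathcal A,\ \sigma\in[N]^\kappa).$$

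There are $N^{O(\kappa)}$ of these, all of norm at most one. The expectation on the right is therefore $O(\sqrt{\kappa\log N})$. By Markov's inequality, for a suitable $\ell=O(k^3\kappa\log N)$ the matrix $\Pi=G/\sqrt\ell$ satisfies

$$\big|\,\|\Pi v\|-\|v\|\,\big|\le k^{-3/2}\qquad\text{for all } v\in T\tag{10}$$

with probability at least $0.95$. Note that $T$ does not depend on the system, and that it need not be computed.

Assume (10), and put $R=\Pi^T\Pi-I$. Then $|v^TRv|\le3k^{-3/2}$ on $T$. Applying this to $(v\pm v')/2$ gives

$$|v^TRv'|\le6k^{-3/2}\qquad(v,v'\in T).\tag{11}$$

Scaling (10) by $2k$ gives

$$|v^TRv|\le\frac{4\|v\|}{\sqrt k}+\frac4k\le\frac{\|v\|^2}{16}+\frac{68}k\qquad(v\in2kT).\tag{12}$$

Let $X$ be the set of points of $X_0$ which satisfy the additional linear inequalities

$$|e_\omega^TRu|\le6\lambda/k,\qquad|g_\omega^TRg|\le6\lambda/k\qquad\text{for all }\omega,\tag{13}$$

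and let

$$f(x)=\|\Pi u\|^2-\|\Pi g\|^2 .\tag{14}$$

The square roots in $\Pi$, $g$ and $g_\omega$ occur in pairs, so (13) and (14) have rational coefficients. We prove:

**Theorem 5.**

Assume (4), the conclusions of Property 1, and (10). For every system, $X$ and $f$ can be constructed in time $N^{O(1)}$, and $f$ has rank $O(k^3\kappa\log N)$. There is an absolute constant $C$ such that, with $\eta=C\kappa^3/k$:

(i) if the system has no solution, then $|f|\le\eta$ on $X$;

(ii) if it has exactly one solution, then $f_*\ge-\eta$ and $f^*\ge k/4-\eta$.

*Proof:* The bound on the time follows from the sizes recorded in Section 2, and the rank is at most $2\ell$.

Suppose that there is at most one solution, and take a point of $X$ with $\lambda=1$. With $\bar u$ as in Property 4, write

$$u^TRu=(u-\bar u)^TR(u-\bar u)+2\bar u^TRu-\bar u^TR\bar u .$$

The second term is $O(\kappa/k)$ by (13). The third is $O(\kappa^2k^{-3/2})$ by (11). Since $u\in kT$ and $\bar u\in3\kappa T$, we have $u-\bar u\in2kT$, so (12) applies to the first term. By Property 4,

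$$|u^TRu|\le k\pi/8+O(\kappa^3/k).$$

By (8), $g\in(k/2)T$, and also $\bar g\in3\kappa T$. The same argument, with the second group of inequalities in (13), gives

$$|g^TRg|\le k\pi/8+O(\kappa^3/k).$$

Now $f(x)=\|u\|^2-\|g\|^2+u^TRu-g^TRg$. Hence Property 2 yields

$$\frac{k\pi}4-O(\kappa^3/k)\ \le\ f(x)\ \le\ \frac{3k\pi}4+O(\kappa^3/k).\tag{15}$$

Every nonzero $x\in X$ has the form $\lambda x'$, where $0<\lambda\le1$ and $x'$ is a point of $X$ of mass one. Then $f(x)=\lambda^2f(x')$. So (15) gives $f\ge-\eta$ on all of $X$, for a suitable integer $C$.

If there is no solution, then $\pi\le\mathbf E_s\bar z_s\le k^{-9\kappa}$ by Property 3, and (15) gives (i). If $\sigma$ is the solution, then $x^\sigma$ satisfies (13) by (11), so $x^\sigma\in X$. This point has $\pi=1$, and (15) gives (ii). □

We come to the main result.

**Theorem 6.**

Let $0<\varepsilon<\frac12$. Suppose that a randomized polynomial-time algorithm finds a $\rho$-approximate solution of every instance of $P$ with probability at least $2/3$.

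(i) If $\rho=r^{2/3-\varepsilon}\,2^{(\log L)^{1-\varepsilon}}$, then (H) is false.

(ii) If $\rho=r^{2/3-\varepsilon}L^{o(1)}$, then there is one constant $C_1$ such that, for every fixed $\kappa$, the existence of a $\kappa$-clique can be decided in randomized time $O(N^{C_1})$.

Both conclusions hold even if the algorithm is only required to find $x\in X$ with $f(x)\ge f^*/\rho$ on instances with $f\ge0$ on $X$.

*Proof:* It suffices to use this last, weaker, guarantee. Let a graph on $[N]$ and $\kappa\ge2$ be given, and put $k=\lfloor N^{1/(31\kappa^4)}\rfloor$. Assume for the moment that

$$k\ge4\kappa,\qquad\big(6(\log N+2)\big)^\kappa\le N,\qquad8C\kappa^3\rho<k^2,\tag{16}$$

where $\rho$ is the largest ratio allowed on the instances constructed below.

We first isolate a clique. For each $i\in[\kappa]$, choose $l_i$ uniformly from $\{0,\dots,\lceil\log N\rceil\}$, and put each vertex into a set $U_i$ independently with probability $2^{-l_i}$. Let $E_{ii'}$ consist of the adjacent $(v,v')\in U_i\times U_{i'}$. If the graph has no $\kappa$-clique, this system has no solution.

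Suppose that the graph has a $\kappa$-clique, and expose $U_1,U_2,\dots$ in turn. Assume that some ordered cliques survive the first $i-1$ steps, and that all of them agree in their first $i-1$ entries. Let $\tau\in[N]$ be the number of their different $i$-th entries. With probability at least $1/(\log N+2)$ we have $\tau\le2^{l_i}<2\tau$. In that case exactly one of these entries lies in $U_i$ with probability

$$\tau2^{-l_i}(1-2^{-l_i})^{\tau-1}\ge\frac1{2e}>\frac16 .$$

By (16), the system therefore has exactly one solution with probability at least $1/N$.

Now choose $t_1,\dots,t_k$ and $\Pi$ once. With probability at least $0.94$ they satisfy the assumptions of Theorem 5. Generate $10N$ independent systems as above. For each, run the algorithm within its time bound on the objective $f+\eta$ over $X$; the constant is represented by a variable fixed at one. Answer "yes" if and only if some run returns a feasible point of value greater than $2\eta$.

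Suppose that the assumptions of Theorem 5 hold. If the graph has no $\kappa$-clique, no such point exists, by Theorem 5(i). For a system with exactly one solution, Theorem 5(ii) shows that $f+\eta$ is nonnegative and has maximum at least $k/4$. With probability at least $2/3$, the algorithm then returns a value of at least $k/(4\rho)$, which exceeds $2\eta$ by (16). Altogether the answer is correct with probability greater than $0.9$. The time is polynomial in $N$, with an exponent independent of $\kappa$.

It remains to arrange (16). In case (i), add isolated vertices until $\log N\ge\kappa^B$, where $B$ is a large constant depending on $\varepsilon$. Then $\kappa\le(\log N)^{1/B}$ and $\log k\ge(\log N)^{1-\varepsilon/2}$. Since $L=N^{O(1)}$, the quantities $\kappa$, $\log N$ and $2^{(\log L)^{1-\varepsilon}}$ are all $k^{o(1)}$ as $N\to\infty$, uniformly in $\kappa$. From $r=O(k^3\kappa\log N)$ we get

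$$8C\kappa^3\rho\le k^{2-3\varepsilon+o(1)} .\tag{17}$$

Thus (16) holds if $B$ is large enough. The padding costs a factor $2^{O(\kappa^B)}$ in time, so (H) is false.

In case (ii), $\kappa$ is fixed and $k$ grows as a fixed power of $N$. Hence (17) holds again, and (16) holds for all large $N$. □

## 5. Relationships between $P$ and Its Semidefinite Relaxation.

We now show that the exponent in Theorem 6 cannot be raised. The notation of Sections 2–4 is not in force in Theorem 7 and its proof.

The relaxation is the standard one obtained by multiplying constraints [13, 16]. The rounding combines conditioning with sampling from second moments, a combination used for other problems by Barak, Kelner and Steurer [1].

We need the following case of the theorem of Nemirovski, Roos and Terlaky [15]. Let $\hat a_1,\dots,\hat a_m$ span $R^n$, with $m\ge2$, and let $Q$ be symmetric. In randomized polynomial time one can find, with high probability, a vector $d$ with $|\hat a_i^Td|\le1$ for all $i$ such that

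$$\operatorname{tr}(QY)\le C_2(\log m)\,d^TQd\tag{18}$$

for every positive semidefinite $Y$ with $\hat a_i^TY\hat a_i\le1$ for all $i$. Here $C_2$ is an absolute constant.

**Theorem 7.**

In randomized polynomial time one can find a finite set $\Psi\subset X$ such that, with probability at least $2/3$,

$$f^*-f_*\le\rho\,\big(\max_\Psi f-\min_\Psi f\big),\qquad\rho=O\big(r^{2/3}(\log m)^{1/3}\big).$$

In particular, the best point of $\Psi$ is then $\rho$-approximate.

*Proof:* Passing to the affine hull of $X$ does not increase the rank. So we may assume that $X$ has interior points, that the rows $a_i^T$ of $A$ are nonzero, and that $f$ is not constant. Then $\Delta=f^*-f_*\ge2^{-L^{O(1)}}$.

For a vector $\mu$ and a symmetric matrix $W$, write $M=W-\mu\mu^T$ and $s=b-A\mu$. Consider the semidefinite program in $(\mu,W)$:

$$\text{maximize } f(\mu)+\operatorname{tr}(QM)\ \text{ subject to }\ M\succeq0,\quad s\ge0,\quad ss^T+AMA^T\ge0,\tag{19}$$

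where the last inequality is entrywise. Its value is at least $f^*$. If $s>0$ and $\hat a_i=a_i/s_i$, the last inequality says that

$$x^i=\mu-M\hat a_i\in X\qquad(i=1,\dots,m).$$

Since the $a_i$ span $R^n$, the feasible set of (19) therefore lies in a ball of radius $2^{L^{O(1)}}$. It also contains a known ball of radius $2^{-L^{O(1)}}$: for the center, take $\mu$ interior to $X$ and $M$ a small multiple of $I$. The ellipsoid method [8], followed by a small step toward this center, gives a rational feasible point with $s>0$ and

$$f(\mu)+\operatorname{tr}(QM)\ge f^*-\Delta/4 .\tag{20}$$

For each $i$, solve two linear programs to find $y^i\in X$ maximizing $|(x^i-\mu)^TQ(y-\mu)|$ over $y\in X$. Find $d$ as in (18). Put into $\Psi$ the feasible points

$$\mu,\quad\mu\pm d,\quad\tfrac12(\mu+x^i),\quad\tfrac12(\mu+y^i),\quad\tfrac12(x^i+y^i),$$

and also the points obtained in the same way for $-f$. Let $\delta=\max_\Psi f-\min_\Psi f$.

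Since $f(\mu+d)+f(\mu-d)-2f(\mu)=2d^TQd$, we have $d^TQd\le\delta$. Similarly, the identity

$$f(\mu)-f\big(\tfrac{\mu+x^i}2\big)-f\big(\tfrac{\mu+y^i}2\big)+f\big(\tfrac{x^i+y^i}2\big)=\tfrac12(x^i-\mu)^TQ(y^i-\mu)$$

and the choice of $y^i$ show that, for any $\Lambda>4\delta$,

$$|\hat a_i^TMQv|\le\Lambda\qquad\text{for all } i\text{ and all } v\in X-\mu .\tag{21}$$

Now $X-\mu=\{v:\hat a_i^Tv\le1\text{ for all }i\}$. So (21) implies that $MQ/\Lambda$ maps $X-\mu$ into itself. As $-M\hat a_i\in X-\mu$, we may take $v=-MQM\hat a_i/\Lambda$ in (21), and obtain

$$\hat a_i^TMQMQM\hat a_i\le\Lambda^2 .$$

Let $H=M^{1/2}QM^{1/2}$, and let $H_+$ be its positive part. The matrix $Y=M^{1/2}H_+^2M^{1/2}/\Lambda^2$ satisfies $0\preceq Y\preceq MQMQM/\Lambda^2$, so it is admissible in (18). Also $\operatorname{tr}(QY)=\operatorname{tr}(H_+^3)/\Lambda^2$. Letting $\Lambda$ decrease to $4\delta$ gives

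$$\operatorname{tr}(H_+^3)\le16C_2\,\delta^3\log m .$$

Since $H_+$ has rank at most $r$, Hölder's inequality yields

$$\operatorname{tr}(QM)\le\operatorname{tr}H_+\le K\delta,\qquad K=r^{2/3}(16C_2\log m)^{1/3}.$$

By (20), $f^*-\Delta/4\le\max_\Psi f+K\delta$. The same argument for $-f$ gives $f_*+\Delta/4\ge\min_\Psi f-K\delta$. Subtracting, we have $\Delta\le2(1+2K)\delta$. □

If $Q$ is positive semidefinite, (21) with $v=-M\hat a_i$ shows that $Y=MQM/\Lambda$ is already admissible in (18). This bounds $\operatorname{tr}(H^2)$ by $4C_2\delta^2\log m$. By (20), the best point of $\Psi$ is then $O(\sqrt{r\log m})$-approximate. Thus, under (H), both signs in (14) are needed.

We close with the comparison of two covariance matrices. An *estimate within the factor $\rho$* of a nonnegative number $v$ means a number in $[v/\rho,v]$.

**Corollary.**

Consider $P'$ under (1) and (2), with $V$ and $V'$ positive definite and $r=\operatorname{rank}(V-V')\ge1$. Its optimal value can be estimated in randomized polynomial time within the factor $O(r^{2/3}(\log m)^{1/3})$. Under (H), it cannot be so estimated within $r^{2/3-\varepsilon}2^{(\log L)^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,\frac12)$.

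*Proof:* Apply Theorem 7 to $f(x)=x^T(V-V')x$. Then

$$\max_\Psi|f|\le\max_X|f|\le\max_\Psi|f|+(f^*-f_*)\le(1+2\rho)\max_\Psi|f| ,$$

which proves the first statement.

For the second, use the polytope of Theorem 5 with

$$x^TVx=\|x\|^2+\|\Pi u\|^2,\qquad x^TV'x=\|x\|^2+\|\Pi g\|^2 .$$

The value of $P'$ is at most $\eta$ if the system has no solution, and at least $k/4-\eta$ if it has exactly one. Under (16) we have $k/4-\eta>\rho\eta$, so comparing an estimate with $\eta$ distinguishes the two cases. The proof of Theorem 6(i) now applies, with each call replaced by the median of $O(\log N)$ independent estimates. □
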